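\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\N}{\mathrm N}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{State-Dependent Sweeping Processes:\\ A Sharp Condition for Exponential Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the sweeping process $\dot x\in-f(x)-\N_{C+v(x)}(x)$ in a Hilbert space, where $f$ is $L$-Lipschitz, $v$ is $l$-Lipschitz, and the pair $(f,\Id-v)$ is $\gamma$-strongly monotone on the feasible set. Adly, Cojocaru and Le proved exponential convergence to the equilibrium when $v$ is linear, symmetric and contractive. We replace these three hypotheses by the inequality $\delta^2<(\gamma/L)^2(1-l^2+(\gamma/L)^2)$, where $\delta$ bounds the curl of $v$, and we show that it is optimal for all values of the constants. For an arbitrary Lipschitz map $v$ it reads $\gamma>lL$. The velocity decays exponentially in the mean square. It also decays pointwise when $C$ is finite-dimensional, and this can fail in infinite dimension. For contractive $v$ and a globally strongly monotone pair, the same inequality gives linear convergence of the classical catching-up algorithm with small steps.
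\end{abstract}

\section{Introduction}
Moreau's sweeping process \cite{Moreau} is the inclusion $\dot x(t)\in-\N_{C(t)}(x(t))$, which models a point pushed by the boundary of a moving convex set. We consider a perturbed version in a real Hilbert space $H$, in which the position of the set depends on the state:
\begin{equation}\label{main}
\left\{\begin{array}{l}
\dot x(t)\in-f(x(t))-\N_{K(x(t))}(x(t))\quad\text{a.e. }t\ge0,\\[1mm]
x(0)=x_0\in K(x_0).
\end{array}\right.
\end{equation}
Here $K(x)=C+v(x)$, the set $C$ is closed and convex, $f$ is $L$-Lipschitz and $v$ is $l$-Lipschitz. The equilibria are the solutions of the quasi-variational inequality (QVI)
\begin{equation}\label{qvi}
0\in f(x^*)+\N_{K(x^*)}(x^*).
\end{equation}

Existence for state-dependent sweeping processes goes back to Kunze and Monteiro Marques \cite{KMM}, and Le \cite{Le} characterized Lyapunov pairs for such systems. When the set does not depend on the state, strong monotonicity of $f$ gives exponential stability \cite{KMNR}. The closest result to ours is the main theorem of Adly, Cojocaru and Le \cite[Theorem 3]{ACL}. It states that the trajectory of \eqref{main} and its velocity converge exponentially if the pair $(f,\Id-v)$ is $\gamma$-strongly monotone and $v$ is \emph{linear, symmetric and contractive}. The later works known to us on monotone pairs and on moving-set QVIs, such as \cite{Alt,JSS,LMT}, concern algorithms or other dynamical systems.

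We show that none of the three hypotheses on $v$ is needed. Let $\delta$ be a bound on the curl of $v$ (Definition \ref{def:curl}); for differentiable $v$ one can take a bound on the skew-symmetric part of $Dv$. Our main result, Theorem \ref{thm:main}, is that every solution converges exponentially provided that
\begin{equation}\label{cond}
\delta^2<\frac{\gamma^2}{L^2}\Big(1-l^2+\frac{\gamma^2}{L^2}\Big).
\end{equation}
Strong monotonicity of the pair is required only on the feasible set $\{x:x\in K(x)\}$. In this class \eqref{cond} is exact: whenever it fails there is a linear counterexample in dimension at most four (Theorem \ref{thm:sharp}). The two extreme cases are as follows.
\begin{itemize}
\item If $v$ is a gradient, then $\delta=0$ and \eqref{cond} becomes $l^2<1+\gamma^2/L^2$. This covers all nonexpansive gradients, linear or not, and in particular the setting of \cite{ACL}.
\item Every $l$-Lipschitz map admits $\delta=l$, and then \eqref{cond} becomes $\gamma>lL$. No structure is imposed on $v$, and $l$ may be arbitrarily large.
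\end{itemize}
Another sufficient condition is indicated without proof in \cite[Remark 4]{ACL}: $f$ is $\mu$-strongly monotone and $l<\mu/L$. This is the condition of Nesterov and Scrimali \cite{NS}. It is not comparable with \eqref{cond}, and we do not use it.

The velocity estimate of \cite{ACL} comes from comparing a trajectory with its time translates in a fixed Hilbert norm, which is not possible for general $v$. We prove the estimate by a packing argument when $C$ is finite-dimensional, and we extend the comparison argument to smooth gradients in any dimension (Theorem \ref{thm:vel}). Theorems \ref{thm:main} and \ref{thm:vel} together contain \cite[Theorem 3]{ACL}. In general the velocity need not even tend to zero (Theorem \ref{thm:inf}).

Section 2 fixes the notation and introduces the curl bound. Section 3 treats the trajectory and its velocity. Section 4 applies the method to the catching-up algorithm. The counterexamples are given in Section 5, and Section 6 lists some remaining questions.

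\section{Notation and Mathematical Background}
For a closed convex set $C\subset H$, we write $\mathrm{proj}_C$ for the projection onto $C$ and
\[
\N_C(y)=\{n\in H:\ip n{y'-y}\le0\ \text{ for all }y'\in C\}
\]
for the normal cone at $y\in C$. Absolutely continuous curves in $H$, and their images under Lipschitz maps, are differentiable almost everywhere. If a curve $y$ in $C$ is differentiable at an interior time $t$, then
\begin{equation}\label{orth}
\ip n{\dot y(t)}=0\qquad\text{for all }n\in\N_C(y(t)),
\end{equation}
because $\ip n{y(\cdot)}$ is maximal at $t$.

\begin{definition}[\cite{ACL}]
A pair of maps $(f,w)$ is $\gamma$-strongly monotone on a set $\Omega$, where $\gamma>0$, if
\[
\ip{f(x)-f(x')}{w(x)-w(x')}\ge\gamma\|x-x'\|^2\qquad\forall x,x'\in\Omega.
\]
\end{definition}

\begin{definition}\label{def:curl}
For a continuous map $v:H\to H$, put $I_v(a,b)=\int_0^1\ip{v(a+s(b-a))}{b-a}\,ds$. We say that $v$ has \emph{curl at most $\delta$} if
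\[
|I_v(a,b)+I_v(b,c)+I_v(c,a)|\le\delta\|b-a\|\,\|c-b\|\qquad\forall a,b,c\in H.
\]
\end{definition}

Adding a continuous gradient to $v$ does not change the left-hand side. In particular, $v$ and $\Id-v$ have the same curl bounds.

\begin{lemma}\label{lem:curl}
An $l$-Lipschitz map $v$ has curl at most $l$. If it is also Fr\'echet differentiable and $\frac12\|Dv(x)-Dv(x)^T\|\le\delta$ for all $x$, then it has curl at most $\delta$.
\end{lemma}
\begin{proof}
On the triangle $0\le t\le s\le1$, of area $1/2$, set $z=a+s(b-a)+t(c-b)$, $P=\ip{v(z)}{b-a}$ and $Q=\ip{v(z)}{c-b}$. These functions are Lipschitz. By Green's formula, the sum in Definition \ref{def:curl} is the integral of $\partial_sQ-\partial_tP$. This integrand is bounded by $2l\|b-a\|\|c-b\|$ in absolute value. In the differentiable case it equals $\ip{(Dv(z)-Dv(z)^T)(b-a)}{c-b}$.
\end{proof}

A map with bounded curl has an approximate potential, given by the formula of the Poincar\'e lemma.

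\begin{lemma}\label{lem:pot}
Let $w$ be $M$-Lipschitz with curl at most $\delta$, and let $\Phi(x)=I_w(0,x)$. Then
\begin{equation}\label{taylor}
|\Phi(x')-\Phi(x)-\ip{w(x)}{x'-x}|\le\delta\|x\|\|x'-x\|+\tfrac M2\|x'-x\|^2.
\end{equation}
Hence $\Phi$ is Lipschitz on bounded sets, and along every absolutely continuous curve
\begin{equation}\label{chain}
\Big|\frac d{dt}\Phi(x)-\ip{w(x)}{\dot x}\Big|\le\delta\|x\|\|\dot x\|\quad\text{a.e.}
\end{equation}
\end{lemma}
\begin{proof}
Apply Definition \ref{def:curl} to $(0,x,x')$ and use $|I_w(x,x')-\ip{w(x)}{x'-x}|\le\frac M2\|x'-x\|^2$.
\end{proof}

\section{Asymptotic Behavior of Trajectories and Velocities}
We set $w=\Id-v$ and $\Omega=\{x:x\in K(x)\}=w^{-1}(C)$, and we make the following assumptions.

\medskip
\noindent\textbf{Assumption 1}: The set $C$ is nonempty, closed and convex, $v$ is $l$-Lipschitz, and $w$ is a bijection of $H$ with Lipschitz inverse.

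\smallskip
\noindent\textbf{Assumption 2}: The map $f:H\to H$ is $L$-Lipschitz, with $L>0$.

\smallskip
\noindent\textbf{Assumption 3}: The pair $(f,w)$ is $\gamma$-strongly monotone on $\Omega$.

\smallskip
\noindent\textbf{Assumption 4}: The map $v$ has curl at most $\delta\in[0,l]$.

\medskip
Assumptions 1--3 are those of \cite{ACL}, except that the third is imposed there on all of $H$. By Lemma \ref{lem:curl}, Assumption 4 only names a constant. We write
\[
\Gamma=\frac\gamma L,\qquad\tau=\frac\gamma{L^2},\qquad\sigma=1-l^2+\Gamma^2,
\]
so that $\tau L=\Gamma$, $\tau\gamma=\Gamma^2$, and \eqref{cond} reads $\delta^2<\Gamma^2\sigma$. The identity
\begin{equation}\label{ident}
l^2-\Gamma^2\sigma=(1-\sigma)(1+\Gamma^2)
\end{equation}
shows that for $\delta=l$ the condition is $\sigma>1$, that is, $\gamma>lL$.

A solution of \eqref{main} is a locally absolutely continuous curve $x:[0,\infty)\to\Omega$ with $x(0)=x_0$ and
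\begin{equation}\label{main1}
-\dot x-f(x)\in\N_C(w(x))\quad\text{a.e.}
\end{equation}

\begin{lemma}\label{lem:key}
Under Assumptions 1--3, the QVI \eqref{qvi} has exactly one solution $x^*$. Moreover, the increments $\Delta x,\Delta w,\Delta f$ between any two points of $\Omega$ satisfy
\begin{equation}\label{key}
\|\Delta w-\tau\Delta f\|^2+\sigma\|\Delta x\|^2\le2\ip{\Delta w}{\Delta x}.
\end{equation}
\end{lemma}
\begin{proof}
The first statement is known \cite{ACL,Wachsmuth}: the substitution $y=w(x)$ turns \eqref{qvi} into a variational inequality for $f\circ w^{-1}$, which is Lipschitz and strongly monotone on $C$. For the second, add the inequalities
\[
\|\Delta w-\tau\Delta f\|^2\le\|\Delta w\|^2-\Gamma^2\|\Delta x\|^2,\qquad
\|\Delta w\|^2+(1-l^2)\|\Delta x\|^2\le2\ip{\Delta w}{\Delta x}.
\]
The former follows from Assumptions 2 and 3, and the latter is $\|\Delta x-\Delta w\|^2\le l^2\|\Delta x\|^2$.
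\end{proof}

\begin{remark}\label{rem:exist}
Our estimates hold for every solution, and uniqueness is never used. If $\dim H<\infty$ and $\sigma>0$, a solution exists from every $x_0\in\Omega$. For contractive $v$ this is a case of \cite[Theorem 3.1 and Section 5.1]{Le}. In general, \eqref{key} shows that $w$ is strongly monotone on $\Omega$, so $\Id-\lambda w$ is contractive on $\Omega$ for small $\lambda>0$. By Kirszbraun's theorem this restriction extends to a contraction $\hat v$ of $H$. The bijection $\Id-\hat v$ maps $\Omega$ onto $\lambda C$, so the data $(\lambda C,\hat v)$ define the same inclusion \eqref{main1}. We make no claim about existence in infinite dimension.
\end{remark}

\subsection{Convergence of the trajectory}
Put $f^*=f(x^*)$ and, for $x\in\Omega$,
\[
E(x)=\ip{f^*}{w(x)-w(x^*)},\qquad D(x)=\|x-x^*\|^2+E(x).
\]
Then $E\ge0$ by \eqref{qvi}. Under \eqref{cond} we have $\sigma>0$, and we define
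\[
\theta=1-\frac\delta{\Gamma\sqrt\sigma}\in(0,1],\qquad\alpha=\frac{\theta\gamma}{2(1+l+\Gamma^2)}.
\]

In the proofs of Sections 3 and 4 we translate $x$ and $C$, and add a constant to $v$, so that $x^*=0$ and $w(0)=0\in C$. We write $g=f-f^*$ and $\Phi(x)=I_w(0,x)$. Our Lyapunov function is
\[
V(x)=\Phi(x)+\frac{\tau^2}2\|g(x)\|^2+\tau E(x).
\]
When $\delta=0$, the first term is the Bregman-type energy familiar from doubly nonlinear equations \cite{AL}; for linear symmetric $v$ it is the function used in \cite{ACL}. The other two terms are of Krasovskii and Lur'e--Popov type \cite{Khalil}. Together they dissipate $\|\dot x\|^2$, which compensates for the curl.

\begin{lemma}\label{lem:V}
Let Assumptions 1--4 and \eqref{cond} hold, with the above normalization. For all $x\in\Omega$,
\[
\frac{\Gamma\sqrt\sigma-\delta}2\|x\|^2+\tau E(x)\le V(x)\le\frac{1+l+\Gamma^2}2\|x\|^2+\tau E(x).
\]
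\end{lemma}
\begin{proof}
The upper bound follows from $\|w(sx)\|\le(1+l)s\|x\|$ and $\tau\|g(x)\|\le\Gamma\|x\|$.

For the lower bound, let $y=w(x)$ and, for $s\in[0,1]$, define the Lipschitz curves $\xi(s)=w^{-1}(sy)\in\Omega$ and $\zeta(s)=g(\xi(s))$. Put $z=y-\tau\zeta'$. By \eqref{key} and Assumption 3, for a.e.\ $s$,
\[
2\ip y{\xi'}\ge\|z\|^2+\sigma\|\xi'\|^2,\qquad s\ip\zeta y\ge\gamma\|\xi\|^2.
\]
Using \eqref{chain}, we obtain
\begin{align*}
\frac d{ds}\Big(\Phi(\xi)+\frac{\tau^2}2\|\zeta\|^2\Big)
&\ge s\ip y{\xi'}-\delta\|\xi\|\|\xi'\|+\tau\ip\zeta{y-z}\\
&\ge\frac s2\|z\|^2+\frac{s\sigma}2\|\xi'\|^2-\delta\|\xi\|\|\xi'\|+\frac{\Gamma^2}s\|\xi\|^2-\Gamma\|\xi\|\|z\|\\
&\ge\frac{s\sigma}2\|\xi'\|^2+\frac{\Gamma^2}{2s}\|\xi\|^2-\delta\|\xi\|\|\xi'\|
\ \ge\ (\Gamma\sqrt\sigma-\delta)\|\xi\|\|\xi'\|.
\end{align*}
Since $\xi(0)=0$ and $\xi(1)=x$, we have $\int_0^1\|\xi\|\|\xi'\|\,ds\ge\|x\|^2/2$. Integration gives the claim.
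\end{proof}

\begin{theorem}\label{thm:main}
Let Assumptions 1--4 and \eqref{cond} hold. There is $\beta>0$, depending only on $l,L,\gamma,\delta$, such that every solution of \eqref{main} satisfies
\begin{equation}\label{decay}
\|x(t)-x^*\|^2+E(x(t))+\int_t^\infty\|\dot x(s)\|^2ds\le\beta e^{-2\alpha t}D(x_0)\qquad\forall t\ge0.
\end{equation}
In particular, the trajectory has finite length. If $\delta=0$ and $l<1$, then also
\begin{equation}\label{decay0}
\|x(t)-x^*\|\le\sqrt{\frac{1+l}{1-l}}\;e^{-\gamma t/(1+l)}\|x_0-x^*\|\qquad\forall t\ge0.
\end{equation}
\end{theorem}
\begin{proof}
Let $y=w(x)$, and regard $g,E,\Phi,V$ as functions of $t$. They are locally absolutely continuous. Testing \eqref{main1} with the point $0\in C$, and then applying \eqref{orth}, we get almost everywhere
\begin{align}
\ip{\dot x}y&\le-\ip gy-E\le-\gamma\|x\|^2-E,\label{test1}\\
\dot E=\ip{f^*}{\dot y}&=-\ip{\dot x+g}{\dot y}.\label{test2}
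\end{align}
By \eqref{chain} and \eqref{test1},
\begin{equation}\label{dPhi}
\dot\Phi\le-\gamma\|x\|^2-E+\delta\|x\|\|\dot x\|.
\end{equation}
Put $z=\dot y-\tau\dot g$. Inequality \eqref{key} gives $2\ip{\dot x}{\dot y}\ge\|z\|^2+\sigma\|\dot x\|^2$. Hence, by \eqref{test2},
\begin{align}
\frac d{dt}\Big(\frac\tau2\|g\|^2+E\Big)=-\ip{\dot x}{\dot y}-\ip gz
&\le-\frac\sigma2\|\dot x\|^2-\frac12\|z+g\|^2+\frac12\|g\|^2\nonumber\\
&\le-\frac\sigma2\|\dot x\|^2+\frac{L^2}2\|x\|^2.\label{dE}
\end{align}
Add $\tau$ times \eqref{dE} to \eqref{dPhi}. Since $\tau L^2=\gamma$ and $\delta=(1-\theta)\sqrt{\gamma\tau\sigma}$, this yields
\[
\dot V\le-E-\frac12\big(\gamma\|x\|^2+\tau\sigma\|\dot x\|^2\big)+\delta\|x\|\|\dot x\|
\le-E-\frac\theta2\big(\gamma\|x\|^2+\tau\sigma\|\dot x\|^2\big).
\]
As $2\alpha\tau<1$, the upper bound of Lemma \ref{lem:V} gives $\dot V\le-2\alpha V-\frac{\theta\tau\sigma}2\|\dot x\|^2$. Since $V\ge0$, it follows that
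\[
\frac{\theta\tau\sigma}2\int_t^\infty\|\dot x\|^2\le V(x(t))\le e^{-2\alpha t}V(x_0),
\]
and Lemma \ref{lem:V} gives \eqref{decay}. The length is finite by the Cauchy--Schwarz inequality on the intervals $[k,k+1]$.

If $l<1$, then $w$ is $(1-l)$-strongly monotone on $H$, so
\begin{equation}\label{Phibounds}
\tfrac{1-l}2\|x\|^2\le\Phi(x)\le\tfrac{1+l}2\|x\|^2\qquad\forall x\in H.
\end{equation}
If also $\delta=0$, then \eqref{dPhi} gives $\dot\Phi\le-\frac{2\gamma}{1+l}\Phi$, which proves \eqref{decay0}.
\end{proof}

\begin{remark}
The exponent in \eqref{decay0} is larger than the exponent $\gamma/2$ obtained in \cite{ACL} for linear $v$. For an example far from that setting, take $H=\mathbb C\cong\R^2$, any $C$, and $v(x)=i\lambda x+r(x)$, where $\lambda>0$ and $r$ is $\eps$-Lipschitz with $4\eps<\sqrt{1+\lambda^2}-\lambda$. Let $f$ differ from $w$ by a constant. One can take $L=\sqrt{1+\lambda^2}+\eps$ and $\gamma=(\sqrt{1+\lambda^2}-\eps)^2$. Then $\Gamma\ge\sqrt{1+\lambda^2}-3\eps>\lambda+\eps=l$, so Theorem \ref{thm:main} applies however large $\lambda$ is.
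\end{remark}

\subsection{Pointwise decay of the velocity}
For $y\in C$, define the slope $S(y)=\operatorname{dist}(0,f^*+\N_C(y))$. It is lower semicontinuous on $C$, because weak limits of normals at converging points are normals. It also satisfies
\begin{equation}\label{slope}
\ip{f^*}{y-y'}\le S(y)\|y-y'\|\qquad\forall y,y'\in C.
\end{equation}
The slope of a convex function does not increase along its gradient flow \cite{Brezis}. The next lemma is a substitute for this property when the descent is oblique. Its dependence on the dimension is analogous to that of the length bounds in \cite{MP}.

\begin{lemma}\label{lem:slope}
Suppose that the affine hull of $C$ has finite dimension $d$. Let $c,\eps>0$, and let $y:[a,b]\to C$ be absolutely continuous with
\[
S(y(a))\le\eps,\qquad\ip{f^*}{\dot y}\le\big(\eps-cS(y)\big)\|\dot y\|\quad\text{a.e.}
\]
Then $S(y(b))\le\kappa\eps$, where $\kappa$ depends only on $c$ and $d$.
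\end{lemma}
\begin{proof}
Let $\ell(t)=\int_t^b\|\dot y\|$. The claim is trivial if $\ell(a)=0$. Otherwise, after removing a final interval on which $y$ is constant, we may assume that $\ell>0$ on $[a,b)$. Define there
\[
u(t)=\frac{y(t)-y(b)}{\ell(t)},\qquad A(t)=\ip{f^*}{u(t)}.
\]
Then $\|u\|\le1$, and $A(a)\le\eps$ by \eqref{slope}. The function $A$ is locally absolutely continuous, and
\begin{equation}\label{dA}
\ell\dot A=\ip{f^*}{\dot y}+A\|\dot y\|\le\big(A+\eps-cS(y)\big)\|\dot y\|\quad\text{a.e.}
\end{equation}
Moreover, $\ell(t)A(t)\ge\int_t^b(cS(y)-\eps)\|\dot y\|$. By lower semicontinuity, $\liminf_{t\uparrow b}A(t)\ge cS(y(b))-\eps$.

Suppose that $cS(y(b))-\eps>4^J\eps$ for an integer $J\ge1$. It suffices to bound $J$ in terms of $c$ and $d$. For $1\le k\le J$, let $r_k$ be the first time at which $A=4^k\eps$, and let $r_k'$ be the last time before $r_k$ at which $A=4^k\eps/2$. Choose $t_k\in(r_k',r_k)$ at which \eqref{dA} holds and $\dot A>0$. Then $t_1<\dots<t_J$, and
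\[
cS(y(t_k))\le A(t_k)+\eps\le2A(t_k),\qquad A(t_j)\le A(t_k)/2\quad(j<k).
\]
For $j<k$ we have $\ell(t_k)\le\ell(t_j)$. Hence the point $y'=y(b)+\ell(t_k)u(t_j)$ lies on the segment $[y(b),y(t_j)]\subset C$. Applying \eqref{slope} to $y(t_k)$ and $y'$, and dividing by $\ell(t_k)$, we get
\[
\tfrac12A(t_k)\le A(t_k)-A(t_j)\le S(y(t_k))\|u(t_k)-u(t_j)\|\le\tfrac2cA(t_k)\|u(t_k)-u(t_j)\|.
\]
Thus the vectors $u(t_k)$ are $c/4$-separated. They lie in the unit ball of a $d$-dimensional space, so a comparison of volumes gives $J\le(1+8/c)^d$.
\end{proof}

\begin{theorem}\label{thm:vel}
Let Assumptions 1--4 and \eqref{cond} hold, together with one of the following conditions:
\begin{enumerate}
\item[\rm(i)] the affine hull of $C$ has finite dimension $d$;
\item[\rm(ii)] $v$ is Fr\'echet differentiable, each $Dv(x)$ is symmetric, and $Dv$ is $\Lambda$-Lipschitz.
\end{enumerate}
Then for every solution of \eqref{main} there is $\beta'>0$ such that
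\[
\|\dot x(t)\|\le\beta'e^{-\alpha(t-t_0)}\|\dot x(t_0)\|\qquad\text{for a.e. }t_0\ge0\text{ and a.e. }t\ge t_0.
\]
In case {\rm(i)}, $\beta'$ depends only on $l,L,\gamma,\delta,d$. In case {\rm(ii)}, it depends only on $l,L,\gamma,\delta$ and $\Lambda^2D(x_0)$.
\end{theorem}
\begin{proof}
(i) Let $y=w(x)$ and $c=\min\{1,\sigma/(2+2l)\}$. Call $t>0$ regular if $x$, $y$ and $g(x)$ are differentiable at $t$ and \eqref{main1} holds there. At a regular time, \eqref{key} gives
\[
\ip{\dot x}{\dot y}\ge\tfrac\sigma2\|\dot x\|^2\ge c\|\dot x\|\|\dot y\|.
\]
In particular, $\dot y=0$ only if $\dot x=0$. By \eqref{orth} and \eqref{test2},
\[
-S(y)\|\dot y\|\le\ip{f^*}{\dot y}\le(\|g\|-c\|\dot x\|)\|\dot y\|.
\]
Also $S(y)\le\|\dot x\|+\|g\|$ by \eqref{main1}. Consequently,
\begin{equation}\label{speed}
c\|\dot x\|\le S(y)+\|g\|,\qquad\ip{f^*}{\dot y}\le\big(2\|g\|-cS(y)\big)\|\dot y\|.
\end{equation}

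Below, $M_1,M_2,M_3$ depend only on $l,L,\gamma,\delta$. By \eqref{test1}, we have $\gamma\|x\|^2+E\le(1+l)\|x\|\|\dot x\|$, and therefore $D(x)\le M_1\|\dot x\|^2$, at regular times. Fix a regular $t_0$ and put $\omega(t)=e^{-\alpha(t-t_0)}\|\dot x(t_0)\|$. Theorem \ref{thm:main}, applied from $t_0$, gives
\[
\|x(t)\|^2+\int_t^\infty\|\dot x\|^2\le M_2\,\omega(t)^2\qquad(t\ge t_0).
\]
This settles the case $\dot x(t_0)=0$. Otherwise, let $t>t_0$ be regular. If $t\le t_0+1$, take $a=t_0$. If not, take a regular $a\in(t-1,t)$ with $\|\dot x(a)\|^2\le\int_{t-1}^t\|\dot x\|^2$. In both cases, with $\eps=M_3\,\omega(t)$, we have $S(y(a))\le\eps$ and $2\|g\|\le\eps$ on $[a,t]$. Lemma \ref{lem:slope} and \eqref{speed} now give $c\|\dot x(t)\|\le(\kappa+1)\eps$.

(ii) As in \cite{ACL}, we compare $x$ with a translate, but in a metric that varies with time. Fix $h>0$ and set
\[
\xi(t)=x(t+h)-x(t),\qquad W(t)=\int_0^1Dw(x(t)+s\xi(t))\,ds,\qquad U=\ip{W\xi}\xi.
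\]
The operator $W(t)$ is symmetric and $W(t)\xi(t)=w(x(t+h))-w(x(t))$. Thus $\frac\sigma2\|\xi\|^2\le U\le(1+l)\|\xi\|^2$ by \eqref{key}. Monotonicity of $\N_C$ and Assumption 3 give $\ip{W\xi}{\dot\xi}\le-\gamma\|\xi\|^2$. Furthermore, $\|W(t')-W(t)\|\le\int_t^{t'}p$ for $t<t'$, where $p(t)=\frac\Lambda2(\|\dot x(t)\|+\|\dot x(t+h)\|)$. Hence $U$ is locally absolutely continuous and
\[
\dot U\le2\ip{W\xi}{\dot\xi}+p\|\xi\|^2\le\Big(-\frac{2\gamma}{1+l}+\frac{2p}\sigma\Big)U\quad\text{a.e.}
\]
By \eqref{decay}, $\int_0^\infty p$ is at most a constant times $\Lambda\sqrt{D(x_0)}$, uniformly in $h$. Apply Gronwall's inequality on $[t_0,t]$, divide by $h^2$ and let $h\downarrow0$. The result follows since $\gamma/(1+l)\ge\alpha$.
\end{proof}

\section{Application to the Catching-Up Algorithm}
The algorithms of \cite{ACL} evaluate $(\Id-v)^{-1}$ at each step, and that paper asks for methods that avoid it. The simplest candidate is the classical discretization of \eqref{main}.

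\medskip
\noindent\textbf{Algorithm 1}: Choose $x_0\in H$ and $h>0$, and iterate
\[
x_{n+1}=\mathrm{proj}_{K(x_n)}\big(x_n-hf(x_n)\big).
\]

\begin{theorem}\label{thm:alg}
Let Assumptions 1--4 and \eqref{cond} hold. Suppose that $l<1$ and that $(f,w)$ is $\gamma$-strongly monotone on $H$. There are $h_0,c>0$, depending only on $l,L,\gamma,\delta$, such that for every $h\in(0,h_0]$ and every $x_0\in H$,
\[
\sup_{n\ge0}\,(1+ch)^n\|x_n-x^*\|^2<\infty.
\]
\end{theorem}
\begin{proof}
The constraint lags one step behind the state. To make this lag negligible, we average the proof of Theorem \ref{thm:main} over $J=\lceil h^{-2/3}\rceil$ steps, where $h\le1$. For any sequence $(a_n)$, write
\[
\partial a_n=\frac{a_{n+1}-a_n}h,\qquad\bar a_n=\frac1J\sum_{k=n}^{n+J-1}a_k,\qquad\text{so that}\quad\partial\bar a_n=\frac{a_{n+J}-a_n}{Jh}.
\]
Let $d_n=\partial x_n$, and let $g_n,w_n,\Phi_n$ be the values of $g,w,\Phi$ at $x_n$. For $n\ge1$, put
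\[
y_n=x_n-v(x_{n-1})\in C,\qquad E_n=\ip{f^*}{y_n}\ge0,\qquad r_n=\partial y_n+g_n.
\]

\emph{One step.} We have $-(d_n+g_n+f^*)\in\N_C(y_{n+1})$. Testing with $0$ and with $y_n$ gives
\begin{equation}\label{d1}
\ip{d_n+g_n}{y_{n+1}}\le-E_{n+1}
\end{equation}
and
\[
2\partial E_n\le-2\ip{d_n+g_n}{\partial y_n}=\|g_n\|^2-\|r_n\|^2-\|d_n\|^2+\|d_n-\partial y_n\|^2.
\]
Since $\|d_n-\partial y_n\|\le l\|d_{n-1}\|$, the quantity $F_n=E_n+\frac{h(1+l^2)}4\|d_{n-1}\|^2$ satisfies
\begin{equation}\label{d2}
2\partial F_n\le\|g_n\|^2-\|r_n\|^2-(1-l^2)q_n,\qquad q_n:=\tfrac12(\|d_n\|^2+\|d_{n-1}\|^2).
\end{equation}

\emph{Errors.} Let $\eps=h^{1/3}$ and $R_n^2=\|x_n\|^2+\bar q_n$. The constants in $O(\cdot)$ depend only on $l,L,\gamma,\delta$, and $A\preceq B$ means $A\le B+O(\eps R_n^2)$. The mean of $\|d_k\|$ over $n\le k<n+J$ is $O(R_n)$, and $Jh\le2\eps$. Hence, for these $k$, the vectors
\[
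x_{k+1}-x_n,\qquad g_k-g_n,\qquad y_{k+1}-w_n
\]
are $O(\eps R_n)$. For $n-1\le k<n+J$ we also have $\|d_k\|/J\le\sqrt{2\bar q_n/J}=O(\eps R_n)$. Since $\|y_k-w_k\|\le lh\|d_{k-1}\|$, it follows that
\[
\partial\bar y_n=\partial\bar w_n+O(\eps R_n),\qquad\|\bar d_n\|^2\preceq\big\|\tfrac12(\bar d_n+\bar d_{n-1})\big\|^2\le\bar q_n.
\]

\emph{Dissipation.} Apply \eqref{taylor} to $x_n$ and $x_{n+J}$, and average \eqref{d1}. This gives
\[
\partial\bar\Phi_n\preceq\ip{w_n}{\bar d_n}+\delta\|x_n\|\|\bar d_n\|\preceq-\gamma\|x_n\|^2-\bar E_{n+1}+\delta\|x_n\|\|\bar d_n\|.
\]
Averaging \eqref{d2} and using Jensen's inequality, we get
\[
2\partial\bar F_n\preceq L^2\|x_n\|^2-\|\bar r_n\|^2-(1-l^2)\bar q_n.
\]
Finally, $\|\partial\bar g_n\|\le L\|\bar d_n\|$ and $\ip{\partial\bar w_n}{\partial\bar g_n}\ge\gamma\|\bar d_n\|^2$. As $\bar g_n=\bar r_n-\partial\bar y_n$, we obtain
\[
\tau\,\partial\big(\|\bar g_n\|^2\big)\preceq2\tau\ip{\bar r_n-\partial\bar w_n}{\partial\bar g_n}\le\|\bar r_n\|^2-\Gamma^2\|\bar d_n\|^2.
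\]
Thus $V_n=\bar\Phi_n+\frac{\tau^2}2\|\bar g_n\|^2+\tau\bar F_n$ satisfies
\begin{align*}
\partial V_n&\preceq-\bar E_{n+1}-\frac\gamma2\|x_n\|^2-\frac\tau2\big((1-l^2)\bar q_n+\Gamma^2\|\bar d_n\|^2\big)+\delta\|x_n\|\|\bar d_n\|\\
&\preceq-\bar E_{n+1}-\frac\theta2\big(\gamma\|x_n\|^2+\tau(1-l^2)\bar q_n\big).
\end{align*}
In the last step we used $\delta=(1-\theta)\sqrt{\gamma\tau\sigma}$ and $\sigma\|\bar d_n\|^2\preceq(1-l^2)\bar q_n+\Gamma^2\|\bar d_n\|^2$. For small $h$, half of the last term absorbs the error $O(\eps R_n^2)$. Since $V_{n+1}\le\tau\bar E_{n+1}+O(R_n^2)$, there is $c>0$ such that $\partial V_n\le-cV_{n+1}$, that is, $(1+ch)V_{n+1}\le V_n$ for $n\ge1$. By \eqref{Phibounds}, $V_n\ge\frac{1-l}{2J}\|x_n\|^2$, and the claim follows.
\end{proof}

\begin{remark}
The classical analysis of Algorithm 1 requires $f$ to be $\mu$-strongly monotone and $l<1-\sqrt{1-\mu^2/L^2}$, a bound of order $\mu^2/L^2$ (see \cite{ACL,NS}). For such $f$ one may take $\gamma=\mu-lL$, so Theorem \ref{thm:alg} applies whenever $l<\mu/(2L)$. If $v$ is a contractive gradient, strong monotonicity of the pair is enough.
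\end{remark}

\section{Examples and Optimality}
\subsection{Optimality of the condition}
The examples below use a subspace as the constraint set, as Wachsmuth \cite{Wachsmuth} did to prove the sharpness of uniqueness conditions for \eqref{qvi}.

\begin{theorem}\label{thm:sharp}
Let $L,\gamma>0$ and $0\le\delta\le l$ violate \eqref{cond}. Then there are linear maps $f,v$ and a subspace $C$ of a Euclidean space of dimension at most four, satisfying Assumptions 1--4, and a point $x_0\in\Omega$ such that:
\begin{enumerate}
\item[\rm(i)] if $\delta>0$, the solution from $x_0$ is periodic and nonconstant;
\item[\rm(ii)] if $\delta=0$, the solution from $x_0$ is unbounded when $\sigma<0$, and no solution exists when $\sigma=0$.
\end{enumerate}
If $\delta=l$, one can take $C=H=\R^2$.
\end{theorem}
\begin{proof}
(i) Increasing $\gamma$ strengthens Assumption 3, so we may assume that $\delta^2=\Gamma^2\sigma$. Then $0<\sigma\le1$ by \eqref{ident}. Let $H=\mathbb C^2$, with the real part of the Hermitian product $(\cdot|\cdot)$, taken linear in its first argument. Put
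\[
b=\sqrt{(1-\sigma)(\sigma+\Gamma^2)},\qquad
v=\begin{pmatrix}1-\sigma&-b\\-b&\sigma-1\end{pmatrix}+i\delta\,\Id.
\]
By \eqref{ident}, $(1-\sigma)^2+b^2=l^2-\delta^2$. Thus $v$ is normal with eigenvalues $\pm\sqrt{l^2-\delta^2}+i\delta$. It follows that $\|v\|=l$ and that $w$ is invertible. The skew-symmetric part of $v$ is $i\delta\,\Id$, so Assumption 4 holds by Lemma \ref{lem:curl}.

Let $X=(1,0)$ and $Y=wX=(\sigma-i\delta,b)$, so that $\|Y\|^2=\sigma+\Gamma^2$. Define
\[
C=\mathbb CY,\qquad f(\zeta_1,\zeta_2)=\frac{L(\Gamma-i\sqrt\sigma)}{\sigma+\Gamma^2}\,\zeta_1Y.
\]
Then $\|f\|=L$, $\Omega=\mathbb CX$, and $\ip{f(\zeta X)}{w(\zeta X)}=\gamma|\zeta|^2$. Hence Assumptions 1--4 hold. A curve $\zeta(t)X$ solves \eqref{main1} exactly when $(\dot\zeta X+f(\zeta X)\,|\,Y)=0$. Since
\[
(X|Y)=\sigma+i\delta=i\sqrt\sigma\,(\Gamma-i\sqrt\sigma),
\]
this equation is $i\sqrt\sigma\,\dot\zeta+L\zeta=0$. The solution from $X$ is therefore $e^{iLt/\sqrt\sigma}X$.

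If $\delta=l$, then $l>0$ because \eqref{cond} fails, and the construction has $\sigma=1$ and $b=0$. Dropping the second coordinate leaves $C=H=\mathbb C$, $v(x)=ilx$ and $f(x)=-iLx$.

(ii) Here $\sigma\le0$, so $l>1$. Take $s=0$ if $\sigma=0$, and otherwise take $s\in[\sigma/2,0)$ with $1-s<l$. In $\R^2$, let $X=(1,0)$ and
\[
b=\sqrt{l^2-(1-s)^2},\qquad v=\begin{pmatrix}1-s&-b\\-b&s-1\end{pmatrix},\qquad Y=wX=(s,b).
\]
Put $C=\R Y$ and $f(\zeta_1,\zeta_2)=L\zeta_1Y/\|Y\|$. The matrix $v$ is symmetric with eigenvalues $\pm l$, and $\|Y\|^2=l^2-1+2s\ge\Gamma^2$. Hence Assumptions 1--4 hold. On $\Omega=\R X$ the inclusion reduces to $s\dot\zeta+L\|Y\|\zeta=0$, which gives both assertions for $x_0=X$.
\end{proof}

\begin{remark}
By Remark \ref{rem:exist} and Theorems \ref{thm:main} and \ref{thm:sharp}, condition \eqref{cond} is necessary and sufficient for all finite-dimensional problems with the given constants to have a convergent solution from every feasible point. For $\delta=l$ the counterexample is strongly monotone as a pair on the whole space. Thus $\gamma>lL$ is also optimal under the original assumptions of \cite{ACL}, and symmetry cannot simply be deleted from their theorem. In the same example, Algorithm 1 reads $x_{n+1}=(1+ihL)x_n$ and diverges for every $h>0$ and $x_0\ne0$.
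\end{remark}

\subsection{A velocity that does not tend to zero}
\begin{theorem}\label{thm:inf}
Let $0<l<1/2$. There are a separable Hilbert space, a compact convex set $C$, a linear map $v$ with $\|v\|\le l$, and a unit vector $u$ such that \eqref{main}, with $f(x)=x+u$, has a solution satisfying
\[
\inf_{T>0}\ \operatorname*{ess\,sup}_{t\ge T}\|\dot x(t)\|>0.
\]
Here $L=1$ and $\gamma=1-l>lL$, so Theorem \ref{thm:main} applies to this solution.
\end{theorem}
\begin{proof}
We construct a polygonal trajectory along which the speed repeatedly climbs back to a fixed level.

\emph{The operator.} Let $H=\ell^2(\mathbb Z)\oplus\R u$, and let $Z$ be the shift on $\ell^2(\mathbb Z)$, extended by $Zu=0$. Put $\eps=l/(1+l)$ and fix an integer $r$ with $\eps(2r-1)>1$. Let
\[
B=\Id+\eps Z^r,\qquad v=\Id-B^{-1}.
\]
Then $\|v\|\le\eps/(1-\eps)=l$ and $w^{-1}=B$.

For a large integer $J$, let $\eta\in\ell^2(\mathbb Z)$ be a positive multiple of the sequence $\binom Jj$, $j\in\mathbb Z$, and let $\eta_k=Z^k\eta$. By Vandermonde's identity, $G(n)=\ip{\eta_0}{\eta_n}$ is proportional to $\binom{2J}{J+n}$. We have
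\[
\ip{B\eta_k}{\eta_i}=b(i-k),\qquad b(n):=G(n)+\eps G(n-r)\ge0.
\]
For fixed $n$, $G(n)/G(0)=1-n^2/J+O(J^{-2})$. Therefore
\[
\frac{b(1)-b(0)}{G(0)}=\frac{\eps(2r-1)-1}J+O(J^{-2}).
\]
Fix $J$ so that this is positive, and scale $\eta$ so that $b(0)=1$; then $\|\eta\|\le1$. For $n\ge1$ we have $b(-n)=G(n)+\eps G(n+r)<b(0)$, and $b(-n)=0$ for $n>J$. Hence there are $q>1$ and $m\in(0,1)$ such that
\begin{equation}\label{margin}
b(1)\ge q+m,\qquad q^nb(-n)\le1-m\quad(n\ge1).
\end{equation}

\emph{The set.} Let $\rho\in(0,1/(2q))$ be small. From now on, the constants in $O(\cdot)$ do not depend on $\rho$ or on the indices. Put $a_0=h_0=\rho$ and
\[
h_{k+1}=\rho\min\{h_k,a_k\},\qquad
a_{k+1}=\begin{cases}qa_k&\text{if }qa_k\le\rho,\\ h_{k+1}&\text{otherwise.}\end{cases}
\]
Then
\begin{equation}\label{seq}
0<a_k\le\rho,\qquad a_{k+1}\le qa_k,\qquad h_{k+1}\le\rho h_k,\qquad h_{k+1}\le\rho a_i\quad(i\le k).
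\end{equation}
The second alternative occurs for infinitely many $k$. For each such $k$ we have $a_k>\rho/q$ and $a_{k+1}=h_{k+1}$. Define
\[
d_k=\eta_k-a_ku,\qquad y_k=-\sum_{i\ge k}h_id_i,\qquad C=\overline{\operatorname{conv}}\{y_k:k\ge0\}.
\]
Since $\|d_k\|\le2$ and $\|y_k\|\le4h_k\to0$, the set $C$ is compact.

\emph{The normals.} Let $p_k=\nu_kBd_k+By_{k+1}+u$, where $\nu_k\in\R$ is determined by $\ip{p_k}{d_k}=0$. For all $i\ge0$,
\[
\ip{p_k}{d_i}=\nu_k\big(b(i-k)+a_ka_i\big)-a_i+O(h_{k+1}).
\]
Taking $i=k$ gives $\nu_k=a_k(1+O(\rho))$. For small $\rho$ we thus have $a_k/2\le\nu_k\le2a_k$, and \eqref{margin} and \eqref{seq} give
\begin{align*}
\ip{p_k}{d_i}&\le a_i(-m+O(\rho))\le0&&(i<k),\\
\ip{p_k}{d_{k+1}}&\ge a_k(m-O(\rho))\ge ma_k/2,\\
\ip{p_k}{d_i}&\ge-2q^{i-k}a_k&&(i\ge k+2).
\end{align*}
The first line, with $\ip{p_k}{d_k}=0$, yields $\ip{p_k}{y_j-y_k}\ge0$ for $j\le k+1$. For $j\ge k+2$ and small $\rho$, the other two lines yield
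\[
\ip{p_k}{y_j-y_k}=\sum_{i=k+1}^{j-1}h_i\ip{p_k}{d_i}\ge a_kh_{k+1}\Big(\frac m2-2q\sum_{n\ge1}(q\rho)^n\Big)\ge0.
\]
Hence $-p_k\in\N_C(y)$ for every $y$ on the segment $[y_k,y_{k+1}]$.

\emph{The solution.} Let $t_0=0$ and $t_{k+1}=t_k+\log(1+h_k/\nu_k)$. Since $h_k=a_k$ infinitely often, $t_k\to\infty$. On $[t_k,t_{k+1}]$, set
\[
y(t)=y_{k+1}-\nu_k\big(e^{t_{k+1}-t}-1\big)d_k,\qquad x(t)=By(t).
\]
Then $y=w(x)$ runs through $[y_k,y_{k+1}]$, and $\dot x+f(x)=B(\dot y+y)+u=p_k$. So $x$ solves \eqref{main1} with $x_0=By_0$. Finally, $\ip{Bd_k}{d_k}\ge1$ gives $\|Bd_k\|\ge1/2$. Therefore $\|\dot x\|\ge a_k/4$ on $(t_k,t_{k+1})$, and $a_k>\rho/q$ for infinitely many $k$.
\end{proof}

\section{Conclusions}
For pairs that are strongly monotone on the feasible set, inequality \eqref{cond} is the exact condition on the constants for exponential convergence of \eqref{main}. It replaces the linearity, symmetry and contractivity of $v$. Under this condition the velocity always decays in the mean square, while its pointwise decay depends on the dimension.

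Two questions remain. First, if the pair is strongly monotone on all of $H$, we have proved optimality only for $\delta=l$, and the threshold for $\delta<l$ may be better in that smaller class. Second, Theorem \ref{thm:alg} answers the question of \cite{ACL} on inverse-free methods only in part, since it requires $l<1$, condition \eqref{cond} and a small step.

\end{document}
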